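# Additive estimation on convex regions for multiple nonparametric regressions: exact rates and the limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function may be additive on only part of the design cube. We determine what this information is worth for estimating the function at a point, when the region of additivity is any convex body containing the point. The dimension is fixed but arbitrary, the Hölder smoothness is known, the design density is unknown and only bounded below, and the errors have bounded conditional variance. For a known region, the minimax rate is governed by the smallest coordinate slab of the slightly enlarged region, with constants that do not depend on the region. For an unknown region in any given family, we characterize, up to constants, all rates that a single estimator can attain with probability $1-1/n$. They are determined by pairwise intersections of the enlarged regions. A similar characterization holds in mean squared error when the target rates are geometrically spaced. It gives the exact logarithmic price of adapting to both local and global additivity on cubes centred at the point. In dimension three or more, not knowing the shape of the region can cost a power of $n$. For estimation at the centre of the cube and regions symmetric about it, we find the exact exponent.

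*AMS subject classifications:* 62G08, 62C20

*Keywords:* Multiple nonparametric regression; Local additivity; Convex region; Minimax rate; Structural adaptation

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from

$$Y=r(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1.1}$$

where $X$ takes values in $\mathcal X=[-1,1]^p$ and $p\ge2$. The target is $r(x)$ at a given $x\in\mathcal X$. If $r$ has smoothness $\beta$, the optimal error is of order $n^{-\beta/(2\beta+p)}$ [20]. If $r$ is also additive,

$$r(u)=g_1(u_1)+\dots+g_p(u_p),\tag{1.2}$$

the one-dimensional rate $n^{-\beta/(2\beta+1)}$ becomes available [11,21].

Several methods lie between these two models. Studer, Seifert and Gasser [22] penalized departures from (1.2). Park and Seifert [18] fitted (1.2) on a cube around $x$. Lin, Song and Liu [16] combined that fit with the local linear estimator, aiming to adapt to local and global additivity at once. Their main theorem treats penalties chosen in advance to suit the true model. It does not say which rates are optimal under local additivity, or which can be attained when the region of additivity is unknown.

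Later work on additive regression under unknown dependent designs [6] assumes additivity everywhere. The structural adaptation results of Goldenshluger and Lepski [7,8] treat global structures in white noise. Bertin and Klutchnikoff [1] relate pointwise rates to geometry, but for densities on a known domain.

The closest general theory is that of linear functionals over convex classes and their unions, due to Donoho [5], Cai and Low [3,4], and Juditsky and Nemirovski [13]. It expresses minimax and adaptive risks through pairwise moduli of continuity, and polynomial costs of adaptation are known to occur in it. To use this principle here, one must evaluate the moduli for all pairs of convex regions. One must also deal with an unknown rough design, errors with only two moments, and an infinite-dimensional family of regions. We do this, with the following results.

(1) We find the minimax rate for every convex region of additivity and every point in it, including boundary points. Neither the restriction $p\le8$ nor the smooth design of [16] is needed. The rate can be polynomially faster than the rate for every axis-parallel box inside the region.

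(2) For any family of convex regions, we give a necessary and sufficient condition for a set of rates to be attainable by one estimator at confidence $1-1/n$. The estimator attaining them does not know the true region.

(3) On cubes centred at $x$, we obtain the adaptation sought in [16] at an exactly determined logarithmic price. For regions of unknown shape and $p\ge3$, the price can be a power of $n$.

The results also cover interactions of any order. They concern a new estimator, while the lower bounds apply to all estimators. Smoothness is treated as known throughout.

Section 2 defines the estimators and states the main theorem. Section 3 specifies the windows and bandwidths, and Section 4 develops the theory of the weights. Section 5 evaluates the rates in examples. The remaining proofs are in the Appendix.

## 2. Additive estimation on convex regions

### 2.1. Brief reviews

The estimator of [16] has a bandwidth $h$, a cube of half-side $\eta$ and a penalty $\lambda\eta$. Theorem 1 of that paper assumes, among other conditions, that $r$ and the design density are twice continuously differentiable. It states that the estimator approaches the local linear fit as $\lambda\eta\to0$ and the local additive fit as $\lambda\eta\to\infty$. At interior points its two error bounds are

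$$O_p\big(h^2+(nh^p)^{-1/2}\big)\qquad\text{and}\qquad O_p\big((\lambda\eta)^{-1}+h^2+(n\eta^{p-1}h)^{-1/2}\big).$$

The first requires $p\le8$ and bounded $\lambda\eta$. The second requires global additivity and $\lambda\eta\to\infty$. In the second bound, $\eta^{p-1}h$ is the order of the volume of a coordinate slab of the cube. We extend this quantity to arbitrary convex regions, and then to pairs of regions.

### 2.2. Local models and their rates

Distances are taken in the maximum norm $\|\cdot\|$, and $|W|$ denotes volume. A convex body is a compact convex set with nonempty interior.

Fix $\beta,L>0$ and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of functions on $\mathcal X$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. For a nonempty family $\mathcal S$ of nonempty subsets of $\{1,\dots,p\}$, put

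$$\mathcal A(\mathcal S)=\Big\{\sum_{S\in\mathcal S}g_S:\ g_S\in\mathcal H\text{ depends only on }u_S=(u_j)_{j\in S}\Big\}.$$

A *local model* is a pair $m=(D,\mathcal S)$, where $D$ is a convex body with $x\in D\subset\mathcal X$. Its class of regression functions is

$$\mathcal F(m)=\{r\in\mathcal H:\ r=g\text{ on }D\text{ for some }g\in\mathcal A(\mathcal S)\}.$$

Additivity corresponds to $\mathcal S_1=\{\{1\},\dots,\{p\}\}$. The full model is $m_0=(\mathcal X,\{\{1,\dots,p\}\})$, for which $\mathcal F(m_0)=\mathcal H$.

When $\beta=2$, every $C^2$ function whose mixed second derivatives vanish on $D$ belongs to $\mathcal F(D,\mathcal S_1)$, with $L$ a multiple of its $C^2$ norm. Indeed, the sections of $D$ are convex, so on $D$ the derivative $\partial_jr$ depends only on $u_j$. It can be extended by constants and integrated.

If $r\in\mathcal F(m)$, then $r-g$ vanishes on $D$ together with its derivatives up to order $\ell$. Taylor's formula therefore gives

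$$|r(u)-g(u)|\le L_1\operatorname{dist}(u,D)^\beta\quad(u\in\mathcal X),\qquad L_1=2^pp^\ell L.\tag{2.1}$$

For $0<h\le1$, write

$$D^h=\{u\in\mathcal X:\operatorname{dist}(u,D)\le h\},\qquad B_S(h)=\{u:\|u_S-x_S\|\le h\}.$$

For two models $m=(D,\mathcal S)$ and $m'=(D',\mathcal S')$, define

$$V(m,m';h)=\min_{S\in\mathcal S\cup\mathcal S'}\big|D^h\cap(D')^h\cap B_S(h)\big|,\qquad I(h)=nh^{2\beta}V(m,m';h).\tag{2.2}$$

Each set in (2.2) contains $\{u\in\mathcal X:\|u-x\|\le h\}$, so $h^p\le V\le2^p$. The sets increase with $h$. For $h\le h'$, contraction about $x$ by the factor $h/h'$ maps the set for $h'$ into the set for $h$. Hence

$$(h'/h)^{2\beta}\le I(h')/I(h)\le(h'/h)^{2\beta+p}.\tag{2.3}$$

Thus $I$ is continuous and strictly increasing, and $I(1)\ge n$. For $1\le t\le n$, let $h_t\in(0,1]$ solve $I(h_t)=t$, and set

$$\psi_t(m,m')=h_t^\beta.$$

### 2.3. The estimators

A *window* is a triple $\theta=(A,\mathcal S,h)$, where $A$ is a convex body with $x\in A\subset\mathcal X$ and $0<h\le1$. Put $v(\theta)=\min_{S\in\mathcal S}|A\cap B_S(h)|$. Let $\sigma^2>0$ bound the conditional error variance.

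Given $N$ observations, let $\hat w$ minimize

$$J(w)=\Big\{\sup_{g\in\mathcal A(\mathcal S)}\Big|\sum_{i=1}^Nw_ig(X_i)-g(x)\Big|+L_1h^\beta\Big(1+\sum_{i=1}^N|w_i|\Big)\Big\}^2+\sigma^2\sum_{i=1}^Nw_i^2$$

subject to $w_i=0$ whenever $X_i\notin A$. Define

$$T_\theta=\sum_{i=1}^N\hat w_iY_i.\tag{2.4}$$

Minimizing a worst-case risk over linear weights goes back to [5,19]. Here the $\ell_1$ term plays the part of a nonadditivity penalty. The criterion is strictly convex and coercive in $w$, and jointly continuous in the weights and the design. So $\hat w$ is unique and measurable.

Suppose that

$$\sup_A|r-g|\le L_1h^\beta\quad\text{for some }g\in\mathcal A(\mathcal S).\tag{2.5}$$

Then the braces in $J$ bound the conditional bias, and $E(T_\theta-r(x))^2\le EJ(\hat w)$.

For an integer $k\ge2$ with $2k-1\le n$, form $2k-1$ disjoint blocks of $\lfloor n/(2k-1)\rfloor$ observations. Let $T_{\theta,k}$ be the median of the block estimators (2.4). This is the median device of [17].

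Now let $\mathcal M$ be a nonempty family of local models, and let $\Psi:\mathcal M\to[1/n,1]$ assign a target rate to each of them. Section 3.1 attaches a window $\theta$ and an integer $k$ to every unordered pair $\{m,m'\}$. Write $T_{mm'}=T_{\theta,k}$ and define

$$\hat r_\Psi=\sup_{m\in\mathcal M}\ \inf_{m'\in\mathcal M}\big\{T_{mm'}+z\Psi(m')-z\Psi(m)\big\},\tag{2.6}$$

where $z$ is a constant specified in the Appendix. This way of combining pairwise estimators is a variant of those in [3,4,13].

### 2.4. Risk properties

We use two conditions, with fixed constants $0<f_0\le2^{-p}$ and $\sigma>0$.

(C1): $X$ has a density $f$ on $\mathcal X$ with $f\ge f_0$;

(C2): $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le\sigma^2$.

For an estimator $\tilde r$ of $r(x)$, define

$$R(\tilde r,m)=\sup\{E(\tilde r-r(x))^2\}^{1/2},\qquad Q(\tilde r,m)=\inf\{\delta\ge0:\sup P(|\tilde r-r(x)|>\delta)\le1/n\}.$$

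The suprema are over all laws satisfying (C1), (C2) and $r\in\mathcal F(m)$.

Positive constants $c,C$ depend only on $p,\beta,L,\sigma,f_0$ and on any constant $\gamma,c_0,C_0$ in the hypothesis concerned. They do not depend on $n$, $x$, the regions or the family. The symbol $\asymp$ denotes equality up to such constants.

For a symmetric function $t=t(m,m')$ and $\gamma\in(0,1]$, consider the condition

$$\max\{\Psi(m),\Psi(m')\}\ge\gamma\,\psi_{t}(m,m')\qquad\text{for all }m,m'\in\mathcal M.\tag{2.7}$$

**Theorem 1.** *Let $n\ge10$ and $x\in\mathcal X$. Under* (C1) *and* (C2)*, the following hold.*

(1) *For every local model $m$,*

$$\inf_{\tilde r}R(\tilde r,m)\asymp\psi_1(m,m),$$

*and a linear estimator (2.4) attains this rate.*

(2) *Let $t=\log n$. If (2.7) holds, then*

$$\max\{Q(\hat r_\Psi,m),R(\hat r_\Psi,m)\}\le C\Psi(m)\qquad\text{for all }m\in\mathcal M.$$

*Conversely, if some estimator satisfies $Q(\tilde r,m)\le\Psi(m)$ for all $m\in\mathcal M$, then (2.7) holds with $\gamma=c$.*

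(3) *Let $t(m,m')=1+|\log\{\Psi(m)/\Psi(m')\}|$ and*

$$\kappa=\sup_{m\in\mathcal M}\sum_{m'\in\mathcal M}\min\Big\{\frac{\Psi(m)}{\Psi(m')},\frac{\Psi(m')}{\Psi(m)}\Big\}.$$

*If (2.7) holds, then $R(\hat r_\Psi,m)\le C\sqrt\kappa\,\Psi(m)$ for all $m\in\mathcal M$. Conversely, if some estimator satisfies $R(\tilde r,m)\le\Psi(m)$ for all $m\in\mathcal M$, then (2.7) holds with $\gamma=c$.*

(4) *The upper bounds in* (2) *and* (3) *remain true when $\mathcal F(D,\mathcal S)$ is enlarged to all Borel functions $r$ such that, for some $g\in\mathcal A(\mathcal S)$,*

$$|r(u)-g(u)|\le L_1\max\{\Psi(D,\mathcal S),\operatorname{dist}(u,D)^\beta\}\qquad(u\in\mathcal X).$$

*All lower bounds already hold for the uniform design with $N(0,\sigma^2)$ errors.*

Three comments explain the theorem.

(a) For a cube of half-side $\eta\ge h$ centred at $x$, we have $V(m,m;h)\asymp\eta^{p-1}h$. With $\beta=2$, part (1) gives the order $h^2+(n\eta^{p-1}h)^{-1/2}$ of [16], optimized over $h$. It shows that this order cannot be improved, and that additivity on the cube alone suffices for it.

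(b) Part (2) has no restriction on the size of $\mathcal M$. An estimator that must serve two regions is limited, on at least one of them, by what they have in common. At confidence $1-1/n$ there is no other obstruction.

(c) Part (3) is an exact characterization when $\kappa$ is bounded, as it is for boundedly many models or geometrically spaced rates. For other families, parts (2) and (3) determine the attainable root mean squared errors only up to a factor $\sqrt{\log n}$, because $\psi_t\le\sqrt t\,\psi_1$ by (2.3).

## 3. Algorithm aspects

### 3.1. Window and bandwidth selections

The family of convex regions is infinite-dimensional, but polynomially many windows are enough to serve all pairs of regions.

**Lemma 1.** *There is $c_p\in(0,1]$, depending only on $p$, with the following property. Every convex body $W\subset\mathcal X$ with $|W|\ge h^p$ contains a simplex of volume at least $c_p|W|$ whose vertices lie in $c_ph^p\mathbb Z^p$.*

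Given $m,m'\in\mathcal M$, let $h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $h^\beta\ge\max\{\Psi(m),\Psi(m')\}$. Then

$$h\ge n^{-1/\beta},\qquad h^\beta<2^\beta\max\{\Psi(m),\Psi(m')\}.\tag{3.1}$$

For each $S\in\mathcal S\cup\mathcal S'$, Lemma 1 provides a simplex $\Delta_S$ in $D^h\cap(D')^h\cap B_S(h)$. Take the first one in a fixed ordering. Let $A$ be the convex hull of $x$ and these simplices, and set

$$\theta=(A,\mathcal S\cup\mathcal S',h),\qquad k=\lceil t(m,m')\rceil+1.$$

Both choices of $t$ in Theorem 1 lie in $[1,1+\log n]$, so $2k-1\le n$ for $n\ge10$. By construction,

$$A\subset D^h\cap(D')^h,\qquad v(\theta)\ge c_pV(m,m';h).\tag{3.2}$$

There are at most $C\log n$ bandwidths and boundedly many families $\mathcal S$. Each $A$ is determined by at most $2^p(p+1)$ points of a grid with at most $Cn^{p^2/\beta}$ points. Hence at most $n^b$ windows occur, where $b=b(p,\beta)$.

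### 3.2. Computation steps

*Step 1:* choose target rates $\Psi$ satisfying (2.7). Section 5 gives explicit choices.

*Step 2:* form the windows of Section 3.1. They do not depend on the data.

*Step 3:* on each window and block, solve the convex problem for $\hat w$. Then take medians over the blocks.

*Step 4:* combine the medians by (2.6).

Even when $\mathcal M$ is uncountable, (2.6) is a Lipschitz function of finitely many statistics, so it is measurable. The procedure uses $\beta$ and the bounds $L,\sigma,f_0$, but neither $f$ nor the true model. The exponent $b$ is large, and we make no claim of practical efficiency for large families.

## 4. Theoretical framework

We now bound $EJ(\hat w)$. Since $\hat w$ is a minimizer, it suffices to exhibit good comparison weights, and these may depend on the unknown $f$. The difficulty is that $Nh^p$ may be far below one. A slab may also contain fewer observations than are needed to resolve the other components.

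Fix a window $\theta=(A,\mathcal S,h)$, write $v=v(\theta)$, and assume that for some $c_0>0$,

$$v\ge c_0h^p,\qquad Nh^{2\beta}v\ge c_0.\tag{4.1}$$

Translate coordinates so that $x=0$, and put $q=1+\lceil p/(2\beta)\rceil$.

### 4.1. A population kernel

The kernel below is a Boolean sum in the sense of Gordon [9]. Its factors are finite-difference kernels like those of [14]. Related kernels for global structures appear in [8].

Let $\tau=\{(q+1)(\ell+1)\,\#\mathcal S\}^{-1}$. Let $U_S$, $S\in\mathcal S$, be independent, with $U_S$ uniform on $\tau\{A\cap B_S(h)\}$. With $\nabla_ag(y)=g(y)-g(y+a)$, we have

$$\prod_{S\in\mathcal S}\nabla_{U_S}^{\ell+1}g(y)=g(y)+\sum_{\nu\ne0}c_\nu\,g(y+Z_\nu).$$

Here $\nu$ ranges over $\{0,\dots,\ell+1\}^{\mathcal S}$, $Z_\nu=\sum_S\nu_SU_S$ and $c_\nu=\prod_S(-1)^{\nu_S}\binom{\ell+1}{\nu_S}$.

Since $A$ is convex and contains $0$, each $Z_\nu$ lies in $A/(q+1)$. For $\nu\ne0$, one of the independent summands of $Z_\nu$ has a density bounded by $(\tau^pv)^{-1}$. So $Z_\nu$ has a density $k_\nu$ with the same bound. The kernel $K=-\sum_{\nu\ne0}c_\nu k_\nu$ therefore satisfies

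$$K=0\text{ outside }A/(q+1),\qquad\|K\|_1\le C,\qquad\|K\|_2^2\le C/v.\tag{4.2}$$

Let $g_S\in\mathcal H$ depend only on $u_S$. The $\ell$th derivative of $s\mapsto g_S(y+sa)$ is $(\beta-\ell)$-Hölder with constant $p^\ell L\|a_S\|^\beta$. Hence $|\nabla_a^{\ell+1}g_S(y)|\le p^\ell L\|a_S\|^\beta$ whenever the points involved lie in $\mathcal X$.

The differences commute, so we may apply $\nabla_{U_S}^{\ell+1}$ first to the component $g_S$. The coordinates of $U_S$ indexed by $S$ are at most $h$ in absolute value. Taking expectations gives

$$\Big|g(y)-\int K(u)g(y+u)\,du\Big|\le Ch^\beta\qquad\text{for }g\in\mathcal A(\mathcal S),\ y\in\tfrac q{q+1}A.\tag{4.3}$$

### 4.2. Design-dependent weights

If $N<q$, then (4.1) bounds $h$ away from zero, and $J(0)\le C\le Ch^{2\beta}$. Assume from now on that $N\ge q$.

Form disjoint groups $G_1,\dots,G_q$ of $N_1=\lfloor N/q\rfloor$ observations, and give weight zero to any others. By (4.1), $(N_1v)^{-1}\le Ch^{2\beta}$. We sample the kernel with the first group and correct each sampling error with the next group. This use of fresh batches is in the spirit of the golfing scheme of Gross [10].

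Set $K_1=K$. For $j=1,\dots,q$, define

$$w_i=\frac{K_j(X_i)}{N_1f(X_i)}\quad(i\in G_j),\qquad\mu_j=K_j(y)\,dy-\sum_{i\in G_j}w_i\delta_{X_i},\qquad K_{j+1}(u)=\int K(u-y)\,\mu_j(dy).$$

By induction, $K_j$ and $\mu_j$ vanish outside $\frac j{q+1}A$. In particular, $w_i=0$ when $X_i\notin A$.

Write $\|\mu_j\|$ for the total variation. Integrating (4.3) against $\mu_j$ gives

$$\Big|\int K_jg-\sum_{i\in G_j}w_ig(X_i)-\int K_{j+1}g\Big|\le Ch^\beta\|\mu_j\|.$$

We sum over $j$, use (4.3) at $y=0$, and bound $\int K_{q+1}g$ by the Cauchy–Schwarz inequality. This yields

$$\sup_{g\in\mathcal A(\mathcal S)}\Big|g(0)-\sum_iw_ig(X_i)\Big|\le Ch^\beta\Big(1+\sum_{j=1}^q\|\mu_j\|\Big)+C\|K_{q+1}\|_2.\tag{4.4}$$

### 4.3. Risk of the penalized estimator

Let $E_j$ denote expectation given the groups before $G_j$. For each $u$, $K_{j+1}(u)$ is a centred sum of $N_1$ conditionally independent terms. Therefore

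$$E_j\|K_{j+1}\|_2^2\le\frac1{N_1}\iint\frac{K(u-y)^2K_j(y)^2}{f(y)}\,dy\,du\le\frac{\|K\|_2^2\|K_j\|_2^2}{N_1f_0}\le Ch^{2\beta}\|K_j\|_2^2.$$

It follows that $E\|K_j\|_2^2\le Ch^{2\beta(j-1)}/v$ for $j\le q+1$. Since $2\beta(q-1)\ge p$, condition (4.1) gives

$$E\|K_{q+1}\|_2^2\le Ch^{2\beta},\qquad E\sum_{i\in G_j}w_i^2\le\frac{E\|K_j\|_2^2}{N_1f_0}\le Ch^{2\beta}.\tag{4.5}$$

For the $\ell_1$ norms, we have

$$E_j\Big(\sum_{i\in G_j}|w_i|\Big)^2\le\|K_j\|_1^2+\frac{\|K_j\|_2^2}{N_1f_0},\qquad\|\mu_j\|\le\|K_j\|_1+\sum_{i\in G_j}|w_i|,\qquad\|K_{j+1}\|_1\le C\|\mu_j\|.$$

Induction over the $q$ steps shows that $E\|\mu_j\|^2\le C$ and $E(\sum_i|w_i|)^2\le C$. With (4.4) and (4.5), this gives $EJ(w)\le Ch^{2\beta}$. Since $J(\hat w)\le J(w)$, we have proved the following.

**Theorem 2.** *Under* (C1)*,* (C2) *and (4.1), $EJ(\hat w)\le Ch^{2\beta}$. Consequently, $E(T_\theta-r(x))^2\le Ch^{2\beta}$ for every $r$ satisfying (2.5).*

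## 5. Examples

The rates in this section are consequences of Theorem 1; no simulations are reported. Apart from $m_0$, all models use $\mathcal S_1$.

### 5.1. A known oblique region

**Example 1.** Let $x=0$ and $D=\{u\in\mathcal X:|u_1+\dots+u_p|\le\omega\}$, where $0<\omega\le1$. The set $D^h$ is a strip of width of order $\omega+h$, so $V(m,m;h)\asymp h(\omega+h)$. In every dimension, the minimax rate is

$$\min\{(n\omega)^{-\beta/(2\beta+1)},\ n^{-\beta/(2\beta+2)}\}.$$

An axis-parallel box inside $D$ has sides at most $2\omega$, so its volume function is at most $Ch(\omega+h)^{p-1}$. For $\beta=2$, $p=10$ and $\omega=n^{-1/14}$, additivity on $D$ gives the rate $n^{-13/35}$. Additivity on any such box containing $x$ gives only $n^{-1/7}$, the rate of the full model.

### 5.2. Local and global additivity on cubes

For $0<\eta\le2$, let $m_\eta$ be the additive model on $\{u\in\mathcal X:\|u-x\|\le\eta\}$. Thus $m_2$ is the global additive model, and $\eta=0$ indexes the full model $m_0$. Put

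$$\eta_n=\Big(\frac{\log n}n\Big)^{1/(2\beta+p)},\qquad\bar\eta=\max(\eta,\eta_n),\qquad\rho_n(\eta)=\Big\{\frac{\log(2e/\bar\eta)}{n\bar\eta^{\,p-1}}\Big\}^{\beta/(2\beta+1)}.$$

**Corollary 1.** *Assume* (C1) *and* (C2)*, and let $n\ge n_0(p,\beta)$.*

(1) *One estimator $\hat r$ satisfies $R(\hat r,m_\eta)\le C\rho_n(\eta)$ for all $\eta\in[0,2]$.*

(2) *Every estimator with $R(\tilde r,m_2)\le C_0\rho_n(2)$ satisfies $R(\tilde r,m_\eta)\ge c\rho_n(\eta)$ for all $\eta\in[0,2]$.*

The estimator attains $n^{-\beta/(2\beta+1)}$, with no logarithm, under additivity on any cube of fixed size. On the full model it attains $(\log n/n)^{\beta/(2\beta+p)}$. Part (2) is a loss of the type discovered by Lepski [15]. It shows that the two optimal rates targeted in [16] cannot both be attained by one estimator in maximal mean squared error.

### 5.3. Regions of unknown shape

**Example 2.** Let $x=0$, $D=[0,1]^p$ and $D'=-D$. Then $V(m,m;h)\asymp V(m',m';h)\asymp h$, whereas $V(m,m';h)=(2h)^p$. Each region alone allows the one-dimensional rate. If we know only that one of the two is additive, the minimax rate is that of the full model.

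A polynomial loss persists when $x$ is the centre of every region. Let $x=0$. For a convex body $D=-D\subset\mathcal X$, let $s(D)$ be the minimum of $1$ and the $(p-1)$-dimensional volumes of the sections $D\cap\{u_j=0\}$, $j=1,\dots,p$. With $d=\lfloor(p-1)/2\rfloor$, define

$$\Phi_t(s)=\min\Big\{\Big(\frac t{ns^2}\Big)^{\frac\beta{2\beta+1}},\ \Big(\frac t{ns}\Big)^{\frac\beta{2\beta+d+1}},\ \Big(\frac tn\Big)^{\frac\beta{2\beta+p}}\Big\}.$$

**Corollary 2.** *Assume* (C1) *and* (C2)*, and let $x=0$ and $n\ge10$. Let $m=(D,\mathcal S_1)$ range over the models with $D=-D$.*

(1) *If $D$ is known, the minimax value of $R$ is at most $C\{ns(D)\}^{-\beta/(2\beta+1)}$.*

(2) *One estimator $\hat r$, which uses neither $D$ nor $s(D)$, satisfies*

$$\max\{Q(\hat r,m),R(\hat r,m)\}\le C\Phi_{\log n}(s(D))\qquad\text{for all such }m.$$

(3) *For every $s\in(0,1]$ and every estimator, even one that uses $s$,*

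$$\sup_{s(D)\ge s}Q(\tilde r,m)\ge c\Phi_{\log n}(s),\qquad\sup_{s(D)\ge s}R(\tilde r,m)\ge c\Phi_1(s).$$

*These lower bounds already hold over axis-parallel boxes.*

For $p=2$ we have $d=0$, and not knowing the shape costs at most a logarithmic factor. For $p\ge3$, it costs a power of $n$ whenever $s=n^{-\alpha}$ with $0<\alpha<(p-1)/(2\beta+p)$. For large sections, the effect is to replace $s$ by $s^2$.

For instance, take $\beta=2$, $p=3$ and $s=n^{-1/7}$. A known region gives an error of order at most $n^{-12/35}$. With an unknown region, no estimator improves on the full-model rate $n^{-2/7}$.

## Appendix. Proofs

**Proof of Lemma 1.** Let $\Delta$ be a simplex of maximal volume in $W$. Every point of $W$ has barycentric coordinates in $[-1,1]$ with respect to $\Delta$, since otherwise exchanging a vertex would increase the volume. Thus $|W|\le2^pp!\,|\Delta|$.

The surface area of $\Delta$ is at most $p2^p$, that of $\mathcal X$. So its Euclidean inradius $\varrho$ is at least $2^{-p}|\Delta|\ge ch^p$.

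Contract $\Delta$ by the factor $1/2$ about its incentre, and round the vertices to $c_ph^p\mathbb Z^p$. For small $c_p$, each vertex moves by less than $\varrho/2$ and so remains in $\Delta$. Rounding changes the volume by at most $Cc_ph^p$, because the determinant is Lipschitz on bounded sets. For small $c_p$, this is at most half the volume of the contracted simplex. □

**Proof of Theorem 1.** *Part 1: upper bounds.*

For (1), take $h=h_1$, $\theta=(D^h,\mathcal S,h)$ and $N=n$. Then (4.1) holds with $c_0=1$, and (2.1) gives (2.5). Theorem 2 applies.

We prove (2) and (3) directly for the enlarged classes in (4), which contain $\mathcal F(m)$ by (2.1). Fix $m$ and a function $r$ in its enlarged class. For any $m'$, let $\theta$, $h$ and $k$ be as in Section 3.1. By (3.2) and $h^\beta\ge\Psi(m)$, the function $r$ satisfies (2.5) for $\theta$.

Conditions (2.7) and (2.3) give $I(h)\ge\gamma^{2+p/\beta}t$. Since $k\le3t$, each block has $N\ge n/(12t)$ observations. With (3.2), this verifies (4.1) for a constant $c_0$. By Theorem 2, every block estimator has mean squared error at most $C_1h^{2\beta}$, for a constant $C_1$.

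If the median deviates from $r(x)$ by more than $yh^\beta$, then so do at least $k$ of the independent block estimators. Hence

$$P(|T_{mm'}-r(x)|>yh^\beta)\le\binom{2k-1}k\Big(\frac{C_1}{y^2}\Big)^k\le\Big(\frac{4C_1}{y^2}\Big)^k.$$

For $a>0$, put $y_a^2=4C_1e^a$ and $\xi_{m'}=(|T_{mm'}-r(x)|-y_ah^\beta)_+$. Integrating the tail, and using $k\ge\max(2,t)$, we obtain

$$P(\xi_{m'}>0)\le e^{-at},\qquad E\xi_{m'}^2\le y_a^2h^{2\beta}e^{-at}.\tag{A.1}$$

Take $z=2^\beta y_a$ in (2.6), and let $\xi=\sup_{m'}\xi_{m'}$. By (3.1),

$$|T_{mm'}-r(x)|\le z\Psi(m)+z\Psi(m')+\xi\qquad\text{for all }m'.$$

Choosing the true $m$ in the outer supremum of (2.6) gives $\hat r_\Psi\ge r(x)-2z\Psi(m)-\xi$. Choosing it in the inner infimum, and using the symmetry of $T_{mm'}$, gives the opposite bound. Thus

$$|\hat r_\Psi-r(x)|\le2z\Psi(m)+\xi.\tag{A.2}$$

For (2), take $a=b+2$. Here $k$ is the same for all pairs, so there are at most $n^b$ distinct variables $\xi_{m'}$. By (A.1), $P(\xi>0)\le n^{-2}$ and $E\xi^2\le y_a^2n^{-2}\le y_a^2\Psi(m)^2$. Now (A.2) gives both bounds.

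For (3), we may assume $\kappa<\infty$. Take $a=3$. Since $\max\{\Psi(m),\Psi(m')\}\le e^{t(m,m')}\Psi(m)$, inequalities (3.1) and (A.1) yield

$$E\xi^2\le z^2\Psi(m)^2\sum_{m'}e^{-t(m,m')}\le z^2\kappa\,\Psi(m)^2.$$

The bound follows from (A.2) and $\kappa\ge1$.

*Part 2: lower bounds.* Take the uniform design and $N(0,\sigma^2)$ errors. Fix $m,m'$ and $t\in[1,n]$, and put $h=h_t$. We construct $r\in\mathcal F(m)$ and $r'\in\mathcal F(m')$ whose laws satisfy

$$|r(x)-r'(x)|=a_0\psi_t(m,m'),\qquad\mathrm{KL}(P_{r'},P_r)=\mathrm{KL}(P_r,P_{r'})\le t/4,\tag{A.3}$$

where $a_0\in(0,1]$ is a constant. This claim is symmetric in $m,m'$. We may therefore assume that the minimum in (2.2) is attained at some $S\in\mathcal S$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\phi(0)=1$, and let $\phi_S(u)=\prod_{j\in S}\phi((u_j-x_j)/h)$. Fix also a smooth probability density supported in $[-\frac12,\frac12]^p$. Let $\chi_D$ be the convolution of this density, rescaled by $h$, with the indicator of $D+[-\frac h2,\frac h2]^p$.

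Then $0\le\chi_D\le1$, $\chi_D=1$ on $D$, and $\chi_D=0$ on $\mathcal X\setminus D^h$. The derivatives of $\chi_D$ of order $j\le\ell+1$ are bounded by $Ch^{-j}$, uniformly in $D$. Define

$$r=a_0h^\beta\phi_S\chi_D,\qquad r'=r\,(1-\chi_{D'}).$$

The derivatives of order $j\le\ell+1$ of $r$, $r'$ and $a_0h^\beta\phi_S$ are bounded by $Ca_0h^{\beta-j}$. Treating distances below and above $h$ separately shows that all three functions lie in $\mathcal H$ for small $a_0$.

On $D$ we have $r=a_0h^\beta\phi_S$, and on $D'$ we have $r'=0$. So $r\in\mathcal F(m)$, $r'\in\mathcal F(m')$ and $r(x)-r'(x)=a_0h^\beta$. The difference $r-r'$ is bounded by $a_0h^\beta$ and vanishes on $\mathcal X$ outside $D^h\cap(D')^h\cap B_S(h)$. Both divergences are therefore at most $a_0^2I(h)/(2^{p+1}\sigma^2)$. This proves (A.3) for small $a_0$.

We conclude with a constrained risk argument of the kind in [2]. Let $\delta=a_0\psi_t/2$ and $\Omega=\{|\tilde r-r'(x)|<\delta\}$. If $P_{r'}(\Omega)>3/4$, the data-processing inequality gives

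$$t/4\ge\tfrac34\log\{1/P_r(\Omega)\}-\log2,$$

so $P_r(\Omega)\ge e^{-t/3}/3$. On $\Omega$ we have $|\tilde r-r(x)|>\delta$. Hence every estimator satisfies

$$P_{r'}(|\tilde r-r'(x)|\ge\delta)\ge\tfrac14\qquad\text{or}\qquad P_r(|\tilde r-r(x)|\ge\delta)\ge\tfrac13e^{-t/3}.$$

For $t=\log n$ and $n\ge10$, both right-hand sides exceed $1/n$. Therefore

$$\max\{Q(\tilde r,m),Q(\tilde r,m')\}\ge\tfrac12a_0\psi_{\log n}(m,m'),\tag{A.4}$$

which proves the converse in (2). For every $t\in[1,n]$, the same alternative gives

$$\max\{R(\tilde r,m'),\ e^{t/6}R(\tilde r,m)\}\ge\tfrac14a_0\psi_t(m,m').\tag{A.5}$$

Taking $m=m'$ and $t=1$ proves the lower bound in (1). For (3), order the pair so that $\Psi(m)\le\Psi(m')$, and take $t=t(m,m')$. The left-hand side of (A.5) is then at most $e\Psi(m')$, which proves the converse. □

**Proof of Corollary 1.** For $0\le\eta\le\eta'\le2$, we have $V(m_\eta,m_{\eta'};h)\asymp h(\eta+h)^{p-1}$. Put $t_\eta=\log(2e/\bar\eta)$ and $h=\rho_n(\eta)^{1/\beta}$.

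Since $t_\eta\le C\log n$, we have $h\le C\bar\eta$. Moreover, $h\asymp\bar\eta$ when $\eta<\eta_n$. Hence $\eta+h\asymp\bar\eta$ and $I(h)\asymp t_\eta$. By (2.3), and since $\psi_t$ increases in $t$,

$$\psi_t(m_\eta,m_{\eta'})\le C\rho_n(\eta)\ \text{ if }t\le Ct_\eta,\qquad\psi_t(m_\eta,m_{\eta'})\ge c\rho_n(\eta)\ \text{ if }t\ge ct_\eta.\tag{A.6}$$

With $\zeta=(p-1)\beta/(2\beta+1)$, we also have

$$\rho_n(\eta)/\rho_n(2)=t_\eta^{\beta/(2\beta+1)}(2/\bar\eta)^\zeta.\tag{A.7}$$

(1) Let $\mathcal M$ consist of $m_0$ and the models $m_\eta$ with $\eta\in\{2,1,\frac12,\dots\}$ and $\eta\ge\eta_n$. Put $\Psi(m_\eta)=\rho_n(\eta)$, which lies in $[1/n,1]$ for $n\ge n_0$. Apart from $m_0$, consecutive rates have ratio at least $2^\zeta$, so $\kappa\le C$.

By (A.7), $t(m_\eta,m_{\eta'})\le Ct_\eta$ for $\eta\le\eta'$. Thus (A.6) gives (2.7), and Theorem 1(3) applies. Rounding an arbitrary $\eta$ down to an index in $\mathcal M$ enlarges the class and changes $\rho_n$ by a bounded factor.

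(2) Apply (A.5) with $m=m_2$, $m'=m_\eta$ and $t=1+\min(1,\zeta)\log(2/\bar\eta)$. By (A.6), its right-hand side is at least $c\rho_n(\eta)$. By (A.7),

$$e^{t/6}R(\tilde r,m_2)\le2C_0(\bar\eta/2)^{5\zeta/6}\rho_n(\eta).$$

This proves the claim when $\bar\eta$ is below a constant depending on $C_0$. Otherwise $\rho_n(\eta)\le C\rho_n(2)$, and Theorem 1(1) gives $R(\tilde r,m_\eta)\ge R(\tilde r,m_2)\ge c\rho_n(2)$. □

**Proof of Corollary 2.** For $s,h\in(0,1]$, put $V_*(h)=h\max\{s^2,sh^d,h^{p-1}\}$. We show that $V(m,m';h)\ge cV_*(h)$ whenever $s(D),s(D')\ge s$, and that the reverse inequality holds for some pair of boxes.

*Lower bound on the volume.* Fix $j$, and let $\Gamma,\Gamma'$ be the sections of $D^h,(D')^h$ by $\{u_j=0\}$. They are symmetric convex bodies of volume at least $s$, lying between $[-h,h]^{p-1}$ and $[-1,1]^{p-1}$. The $j$th set in (2.2) contains the convex hull of $\Gamma\cap\Gamma'$ and the points $\pm he_j$. So

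$$|D^h\cap(D')^h\cap B_{\{j\}}(h)|\ge2h|\Gamma\cap\Gamma'|/p.\tag{A.8}$$

John's theorem [12] states that a symmetric convex body in $\mathbb R^{p-1}$ lies between a centred ellipsoid and its dilation by $\sqrt{p-1}$. Take such ellipsoids $\mathcal E\subset\Gamma$ and $\mathcal E'\subset\Gamma'$. Choose a linear map sending $\mathcal E$ to the unit ball and $\mathcal E'$ to an axis-parallel ellipsoid with semi-axes $\lambda_1,\dots,\lambda_{p-1}$. Let $\mathcal E_-$ and $\mathcal E_+$ be the preimages of the axis-parallel ellipsoids with semi-axes $\min(1,\lambda_i)$ and $\max(1,\lambda_i)$. Then

$$\mathcal E_-\subset\Gamma\cap\Gamma',\qquad\mathcal E_+\subset\mathcal E+\mathcal E'\subset[-2,2]^{p-1},\qquad|\mathcal E_-||\mathcal E_+|=|\mathcal E||\mathcal E'|\ge cs^2.$$

Hence $|\Gamma\cap\Gamma'|\ge cs^2$.

Next, $h\Gamma\subset\Gamma'$ and $h\Gamma'\subset\Gamma$ imply $h/\sqrt p\le\lambda_i\le\sqrt p/h$. Either at most $d$ of the $\lambda_i$ are below one, or at most $d$ are above one. In both cases,

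$$|\mathcal E_-|\ge(h/\sqrt p)^d\min\{|\mathcal E|,|\mathcal E'|\}\ge csh^d.$$

Finally, $|\Gamma\cap\Gamma'|\ge h^{p-1}$. Together with (A.8), these three bounds give $V\ge cV_*$.

*Extremal boxes.* Let $\omega=\max(s^{1/d},h)$ if $d\ge1$, and $\omega=1$ if $d=0$. Give $D$ half-width $\omega$ in the first $d$ coordinates, and give $D'$ half-width $\omega$ in the next $d$. If $p$ is even, give both boxes half-width $\omega'=\min(1,s/h^d)$ in coordinate $p-1$. All other half-widths equal one. Then $s(D),s(D')\ge s$.

The slab for coordinate $p$ has volume at most $Ch\omega^{2d}$ if $p$ is odd, and at most $Ch\omega^{2d}(\omega'+h)$ if $p$ is even. When $s>h^d$, this is at most $Chs^2$. When $s\le h^d$, it is at most $Ch(sh^d+h^{p-1})$. So $V\le CV_*$ for this pair.

*Conclusion.* For $D'=D$, (A.8) gives $V(m,m;h)\ge2hs(D)/p$. Theorem 1(1) then proves (1).

The solution of $nh^{2\beta}V_*(h)=t$ satisfies $h^\beta=\Phi_t(s)$. By (2.3), every pair with $s(D),s(D')\ge s$ has $\psi_t(m,m')\le C\Phi_t(s)$. The function $\Phi_t$ is nonincreasing, and $\Phi_{\log n}$ takes values in $[1/n,1]$. Hence $\Psi(m)=\Phi_{\log n}(s(D))$ satisfies (2.7) with $t=\log n$, and Theorem 1(2) proves (2).

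The boxes constructed for $h=\Phi_t(s)^{1/\beta}$ have $\psi_t(m,m')\ge c\Phi_t(s)$, again by (2.3). Applying (A.4) with $t=\log n$ and (A.5) with $t=1$ proves (3). □

## References

[1] K. Bertin, N. Klutchnikoff, A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359, 2026.

[2] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[3] T.T. Cai, M.G. Low, Minimax estimation of linear functionals over nonconvex parameter spaces, Ann. Statist. 32 (2004) 552–576.

[4] T.T. Cai, M.G. Low, On adaptive estimation of linear functionals, Ann. Statist. 33 (2005) 2311–2343.

[5] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[6] B. Ferrere, F. Gamboa, J.-M. Loubes, Minimax additive regression under unknown dependent designs, arXiv:2609.39212, 2026.

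[7] A. Goldenshluger, O. Lepski, Universal pointwise selection rule in multivariate function estimation, Bernoulli 14 (2008) 1150–1190.

[8] A. Goldenshluger, O. Lepski, Structural adaptation via $L_p$-norm oracle inequalities, Probab. Theory Related Fields 143 (2009) 41–71.

[9] W.J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, SIAM J. Numer. Anal. 8 (1971) 158–177.

[10] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011) 1548–1566.

[11] J. Horowitz, J. Klemelä, E. Mammen, Optimal estimation in additive regression models, Bernoulli 12 (2006) 271–298.

[12] F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187–204.

[13] A. Juditsky, A. Nemirovski, Near-optimal recovery of linear and N-convex functions on unions of convex sets, arXiv:1804.00355, 2018.

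[14] G. Kerkyacharian, O. Lepski, D. Picard, Nonlinear estimation in anisotropic multi-index denoising, Probab. Theory Related Fields 121 (2001) 137–170.

[15] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[16] L. Lin, Y. Song, Z. Liu, Local linear–additive estimation for multiple nonparametric regressions, J. Multivariate Anal. 123 (2014) 252–269.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] J. Park, B. Seifert, Local additive estimation, J. R. Stat. Soc. Ser. B 72 (2010) 171–191.

[19] J. Sacks, D. Ylvisaker, Linear estimation for approximately linear models, Ann. Statist. 6 (1978) 1122–1137.

[20] C.J. Stone, Optimal rates of convergence for nonparametric estimators, Ann. Statist. 8 (1980) 1348–1360.

[21] C.J. Stone, Additive regression and other nonparametric models, Ann. Statist. 13 (1985) 689–705.

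[22] M. Studer, B. Seifert, T. Gasser, Nonparametric regression penalizing deviations from additivity, Ann. Statist. 33 (2005) 1295–1329.
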